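# LINEARIZATION OF INSTRUMENTAL QUANTILE PROBLEMS WHEN SMOOTHNESS IS BELOW THE DEGREE OF ILL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

Linearization of nonparametric instrumental quantile regression is usually justified by requiring the Sobolev smoothness $s$ of the structural function to reach the degree of ill-posedness $a$. We remove this requirement in nonseparable models with a scalar regressor when the strength of the instrument varies regularly with the rank of the error. If the design density has $m$ derivatives in the rank, then $s>1/2+(a-1/2)/m$ gives local identification and the stability bound of the linear problem. This threshold is sharp. It equals $3/2$, however large $a$ is, when $m=a-1/2$. Finite thresholds also hold for severely ill-posed analytic designs and for the Gaussian design. Given global identification, suitable series instruments, and $s>1$, a Sobolev-penalized estimator attains the linear convergence rate above the threshold. Under mild ill-posedness, a two-sided link condition, and somewhat more smoothness, a one-step correction is pointwise asymptotically normal.

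KEYWORDS: Instrumental quantile regression, nonseparable model, nonlinear ill-posed problem, source condition, local identification, asymptotic normality.

## 1. INTRODUCTION

CONSIDER THE NONSEPARABLE MODEL $Y=g(X,U)$ with a scalar regressor $X$ that may be endogenous. The rank $U$ is uniform on $(0,1)$ and independent of an instrument $Z$, and $g$ increases strictly in its second argument (Chernozhukov and Hansen (2005), Chernozhukov, Imbens, and Newey (2007)). For fixed $\tau\in(0,1)$, the structural quantile function $\varphi_0=g(\cdot,\tau)$ solves

$$\mathcal A(\varphi)=\tau,\qquad \mathcal A(\varphi)(z):=P[Y\le\varphi(X)\mid Z=z].\tag{1.1}$$

The analysis of this nonlinear ill-posed equation starts from the expansion

$$\mathcal A(\varphi_0+h)-\tau=Ah+R(h),\tag{1.2}$$

where $A$ is linear, and from the bound $\|R(h)\|\le C\|h\|^2$. Suppose that $\varphi_0$ has $s$ derivatives and that $A$ smooths by $a$ derivatives. A perturbation of frequency $N$ and amplitude $N^{-s}$ contributes $N^{-s-a}$ to the linear term and up to $N^{-2s}$ to the remainder. The bound is therefore useless when $s<a$. A smoother design density makes $a$ larger, and so forces stronger assumptions on $\varphi_0$. With Gaussian data, no finite number of derivatives is enough.

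We show that this obstacle disappears when the instrument is not much stronger at ranks near $\tau$ than at $\tau$ itself (Assumption 2). The remainder can still be far larger than the linear term. However, most of it has the form $Ae$ with $e$ small relative to $h$, and inversion does not amplify that part. We obtain this decomposition by interpolating the design across neighboring ranks. The requirement $s\ge a$ is then replaced by

$$s>\tfrac12+\kappa,\qquad \kappa=\frac{a-1/2}{m},\tag{1.3}$$

where $s$ is the smoothness of $g(\cdot,\tau)$ and $\partial_ug(\cdot,\tau)$, and $m$ is the smoothness of the design density in the rank. If the density is as smooth in the rank as in the regressor, then $m$ grows with $a$ and the degree of ill-posedness cancels from (1.3).

Above the threshold, we prove local identification and the stability bound of the linear problem. At and below it, local identification can fail. For analytic designs whose singular values decay like $\exp(-N^\beta)$, the sharp threshold has $\kappa=\beta$. For the Gaussian design, two derivatives suffice. Under global identification, $s>1$, and standard conditions on the instruments, we derive convergence rates in all these cases. In the mildly ill-posed case, with further regularity, we also obtain a feasible pointwise normal limit. Its smoothness requirement is met by $s=2$ in a family of endogenous designs with arbitrarily large $a$.

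The closest work is Gagliardini and Scaillet (GS, 2012), who established pointwise normality of a Tikhonov estimator of $\varphi_0$ and singled out the nonlinearity term as the central difficulty. In the cosine example of their Remark 1, their Assumption 4 requires $s>3a$ under mild ill-posedness and $s=\infty$ under severe ill-posedness. The rates of Horowitz and Lee (2007) and the local identification theorem for this model in Chen, Chernozhukov, Lee, and Newey (2014) use source conditions that correspond to $s\ge a$.

Other work allows rougher functions by restricting the nonlinear operator directly. Chen and Pouzo (2012, 2015) assume that the criterion locally dominates its linearization. Dunker, Florens, Hohage, Johannes, and Mammen (2014) use a condition of tangential cone type. Remark 1 shows that such domination can fail in models that we cover. Chen, Pouzo, and Powell (2019) express rates through a separation function of the nonlinear criterion, and Ai, Chen, and Wu (2026) measure distance through the conditional moment itself. The benchmark rates for the linear problem are due to Hall and Horowitz (2005) and Chen and Reiss (2011).

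Several of our tools come from elsewhere. Assumption 2 is related to range invariance conditions for nonlinear inverse problems (Kaltenbacher, Neubauer, and Scherzer (2008)). Those compare derivatives at all functions near $\varphi_0$, whereas ours concerns only the one-parameter family of quantile curves. The interpolation arguments are versions of the Landau–Kolmogorov inequality and the two-constants theorem. Passing from a stability bound to a rate follows Cheng and Yamamoto (2000), and the one-step correction is in the spirit of Hirshberg and Wager (2021).

Section 2 bounds the nonlinearity term and derives identification. Section 3 gives convergence rates, and Section 4 gives the limit distribution. Section 5 establishes sharpness. Technical conditions and all proofs are in the Appendix.

## 2. NONLINEARITY IN NONSEPARABLE MODELS

### 2.1. *Assumptions*

The regressor takes values in $\mathcal X$, which is either $[0,1]$ or the circle $\mathbb R/\mathbb Z$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of both $L^2(\mathcal X,dx)$ and $L^2(F_Z)$. All adjoints refer to these spaces. The Sobolev space $H^s$ on $\mathcal X$ has norm $\|\cdot\|_s$, and $s>1/2$ throughout. The constants $c,C>0$ may change from line to line.

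Let $p(x,u|z)$ be the density of $(X,U)$ given $Z=z$. Define

$$K_uh(z):=\int p(x,u|z)h(x)\,dx=E[h(X)\mid U=u,Z=z].$$

Its adjoint is $K_u^*w(x)=f_{X|U}(x|u)\,E[w(Z)\mid X=x,U=u]$. Thus $\|K_u^*w\|$ measures the strength of the instrument $w(Z)$ among individuals of rank $u$. Fix an interval $I=[\tau-t_0,\tau+t_0]\subset(0,1)$.

**ASSUMPTION 1:** *On $\mathcal X\times I$, the derivative $\partial_ug$ is bounded away from zero and is Lipschitz in $u$, uniformly in $x$. The functions $\varphi_0$ and $\dot g:=\partial_ug(\cdot,\tau)$ belong to $H^s$.*

The linear operator in (1.2) is then $Ah=K_\tau(h/\dot g)$.

**ASSUMPTION 2:** *There is $0\le C_0<1/t_0$ such that $\|K_u^*w\|\le C\|K_\tau^*w\|^{1-C_0|u-\tau|}$ for all $u\in I$ and all $w$ with $\|w\|=1$.*

With $C_0=0$, no instrument is stronger at a neighboring rank than at $\tau$ by more than a fixed factor. A positive $C_0$ also lets the degree of ill-posedness vary with the rank. The assumption does not involve $g$.

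**ASSUMPTION 3:** *For every $N\ge1$ and $v\in H^s$, there is $w\in L^2(F_Z)$ with*

$$\|v-K_\tau^*w\|+\mu(N)\|w\|\le CN^{-s}\|v\|_s,\tag{2.1}$$

*and one of the following cases holds.*

(M) *Mild ill-posedness: $\mu(N)=N^{-a}$ with $a\ge s$. The maps $u\mapsto p(x,u|\cdot)\in L^2(F_Z)$ have Hölder norms of order $m\ge1$ on $I$ that are bounded in $x$. We set $\kappa=(a-1/2)/m$.*

(S) *Severe ill-posedness: $\mu(N)=\exp(-N^\beta)$ with $\beta>0$. The map $u\mapsto p(\cdot,u|\cdot)\in L^2(dx\otimes F_Z)$ extends holomorphically to a neighborhood of the disc $|u-\tau|\le t_0$. We set $\kappa=\beta$.*

(G) *Gaussian design: $X=\Phi(X^*)\in[0,1]$ and $U=\Phi(U^*)$, where $\Phi$ is the standard normal distribution function. The vector $(X^*,U^*,Z)$ is nonsingular normal with standard margins, and $\operatorname{corr}(X^*,Z)\ne0$. The index $s$ is an integer. We set $\mu(N)=\exp(-N^2)$, $\beta=2$, and $\kappa=1$.*

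The Hölder norm of order $m$ bounds the derivatives up to order $m_0=\lceil m\rceil-1$ and the $(m-m_0)$-Hölder seminorm of the last one.

Condition (2.1) quantifies completeness, in the form of an approximate source condition (Hofmann (2006)). In case (M), it follows from the usual link condition $\|K_\tau h\|\ge c\|h\|_{-a}$, where $\|\cdot\|_{-a}$ is dual to $\|\cdot\|_a$. Indeed, choose $v_N$ with $\|v-v_N\|\le CN^{-s}\|v\|_s$ and $\|v_N\|_a\le CN^{a-s}\|v\|_s$. By duality, $v_N=K_\tau^*w$ with $\|w\|\le C\|v_N\|_a$.

### 2.2. *Examples*

EXAMPLE 1: Let $Z$ be uniform on the circle and let $X=Z+\theta(U)+\sigma(U)\epsilon$ modulo one. Here $Z,U,\epsilon$ are independent and $\sigma>0$. Then $K_u$ multiplies the $j$th Fourier coefficient by

$$c_j(u)=e^{2\pi ij\theta(u)}E\big[e^{2\pi ij\sigma(u)\epsilon}\big].$$

By Jensen's inequality, Assumption 2 holds if $|c_j(u)|\le C|c_j(\tau)|^{1-C_0|u-\tau|}$.

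Let $\epsilon$ be gamma with shape $a\ge\max\{s,2\}$, and let $\theta,\sigma$ be smooth. Then $|c_j(u)|\asymp|j|^{-a}$ for $j\ne0$, and the Hölder norm of order $m$ of $c_j$ is $O(|j|^{m-a})$. Assumptions 2 and 3(M) hold for every $1\le m<a-1/2$. Hence (1.3) can be met whenever $s>3/2$, for all $a$.

If instead $\epsilon$ is symmetric stable with index $\beta\in[1,2]$ and $\theta,\sigma$ are analytic, then Assumptions 2 and 3(S) hold for small $t_0$.

EXAMPLE 2: Assumption 2 does not need an additive first stage. Suppose that the $K_u$ map $L^2$ into a common Sobolev space of functions of $z$, with bounded norms, and that $K_\tau$ is an isomorphism onto that space. Then $K_u=K_\tau O_u$ with $O_u$ uniformly bounded, so the assumption holds with $C_0=0$.

It also holds if $X=\chi(S,U)$ is strictly increasing in a latent shifter $S$, the pair $(S,Z)$ is independent of $U$, and $f_{X|U}$ is bounded above and away from zero. In that case, $\|K_u^*w\|^2\asymp E[E(w(Z)|S)^2]$ at every rank.

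EXAMPLE 3: Case (G) includes the simulation design of GS once $X^*$ is standardized. Assumption 2 and condition (2.1) hold automatically in this case (Lemma A.2).

### 2.3. *Bounding the Nonlinearity Term*

Define

$$[w]_N:=\|A^*w\|+\mu(N)\|w\|.$$

An instrument that recovers a component of frequency $N$ can have a very large norm $\|w\|$, while $[w]_N$ stays moderate. In case (M), set $b_N=1/\log N$ and $\varepsilon(b)=b^{m-1}$. In cases (S) and (G), set $b_N=N^{-\kappa}/\log^2N$ and $\varepsilon(b)=0$.

**PROPOSITION 1:** *Under Assumptions 1–3, there are $c,C,N_0$ such that, for $N\ge N_0$, $0<b\le b_N$, $\|h\|_\infty\le cb$, and $w\in L^2(F_Z)$,*

$$|\langle w,R(h)\rangle|\le C\left(\frac{\|h\|_\infty}{b}+\frac{\varepsilon(b)\|h\|}{\mu(N)}\right)\|h\|\,[w]_N.\tag{2.2}$$

The usual quadratic bound would put $\|h\|/\mu(N)$ inside the parentheses. This is the analog of inequality (4.4) in GS. In (2.2), that term is multiplied by $b^{m-1}$ in case (M), and it is absent in the other two cases.

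### 2.4. *Identification and Stability*

**PROPOSITION 2:** *Let Assumptions 1–3 hold with $s>1/2+\kappa$. For every $M$, there are $r,C>0$ such that $\|\varphi-\varphi_0\|_s\le M$ and $\|\varphi-\varphi_0\|\le r$ imply*

$$\|\varphi-\varphi_0\|\le\begin{cases}C\,\|\mathcal A(\varphi)-\tau\|^{s/(s+a)}&\text{in case (M)},\\[2pt] C\,\big|\log\|\mathcal A(\varphi)-\tau\|\big|^{-s/\beta}&\text{in cases (S) and (G)}.\end{cases}$$

*In particular, $\varphi_0$ is the only solution of (1.1) in this set.*

These are the bounds that (2.1) yields for the linearized problem. When they hold uniformly over ranks, they identify the whole structure globally.

**COROLLARY 1:** *Let Assumptions 1, 2, and 3(M) hold at every $\tau\in(0,1)$, with $I$ replaced by $I\cap[0,1]$ and with all constants and norm bounds independent of $\tau$. Let $s>1/2+\kappa$. Suppose also that $Y=\tilde g(X,\tilde U)$, where $\tilde U$ is uniform and independent of $Z$, $\tilde g$ is continuous and strictly increasing in $u$, and $\sup_u\|\tilde g(\cdot,u)\|_s<\infty$. If $\tilde g$ and $g$ agree at $u=0$ and $u=1$, then $\tilde g=g$.*

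The endpoint condition holds if both ranks have full support given $X=x$ for almost every $x\in\mathcal X$. The two curves then bound the conditional support of $Y$.

REMARK 1: Proposition 2 does not work by showing that the criterion dominates its linearization. That property can be false, as an oscillating sequence like the one in the proof of Proposition 1 in GS shows. Take the gamma design of Example 1 and $g(x,u)=\varphi_0(x)+Q(u)$, where $Q$ is smooth, $Q'>0$, $Q(\tau)=0$, and $Q''(\tau)\ne0$. The functions $h_N=Q(\tau+N^{-s}\sin2\pi Nx)$ are bounded in $H^s$.

The $j$th Fourier coefficient of $\mathcal A(\varphi_0+h_N)-\tau$ vanishes unless $j$ is a nonzero multiple of $N$, in which case it is $O(N^{-s}|j|^{-a})$. So this function has norm $O(N^{-s-a})$. Yet the mean of $Ah_N$ is asymptotic to $N^{-2s}Q''(\tau)/(4Q'(\tau))$. For $s<a$, the ratio $\|Ah_N\|/\|\mathcal A(\varphi_0+h_N)-\tau\|$ diverges.

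## 3. CONVERGENCE RATE OF THE PENALIZED ESTIMATOR

We observe $T$ independent copies of $(X,Y,Z)$. As in GS, we add a Sobolev penalty to a minimum distance criterion. We use a vector $q^J(Z)$ of $J=J_T$ series instruments in place of their kernel estimator:

$$L_T(\varphi):=|\hat m(\varphi)|^2+\lambda_T\|\varphi\|_s^2,\qquad \hat m(\varphi):=\frac1T\sum_{t=1}^Tq^J(Z_t)\big(1\{Y_t\le\varphi(X_t)\}-\tau\big).$$

Let $\hat\varphi\in\Theta\cap H^s$ minimize $L_T$ up to an error of at most $\lambda_T$.

**ASSUMPTION 4:** *The set $\Theta$ is closed under uniform convergence, and $\varphi_0$ is the unique solution of (1.1) in $\Theta\cap H^s$.*

This assumption is purely qualitative. By Proposition 2, it holds on a small enough neighborhood of $\varphi_0$ within a Sobolev ball.

**PROPOSITION 3:** *Let Assumptions 1–4 and A.1 hold with $s>\max\{1,1/2+\kappa\}$. Let $J\to\infty$, $\lambda_T\to0$, and $J/T=O(\lambda_T)$. Then $\|\hat\varphi\|_s=O_p(1)$.*

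(a) *In case (M), $\|\hat\varphi-\varphi_0\|=O_p\big(J^{-s}+\lambda_T^{s/(2s+2a)}\big)$. In particular,*

$$J\asymp T^{1/(2s+2a+1)},\qquad\lambda_T\asymp J/T\tag{3.1}$$

*give $\|\hat\varphi-\varphi_0\|=O_p(T^{-s/(2s+2a+1)})$.*

(b) *In cases (S) and (G), if $J$ and $1/\lambda_T$ grow at least as fast as some positive power of $T$, then $\|\hat\varphi-\varphi_0\|=O_p((\log T)^{-s/\beta})$.*

In the Gaussian design, a penalty of order two thus yields the rate $1/\log T$ under Assumptions 1, 4, and A.1.

## 4. ASYMPTOTIC DISTRIBUTION

This section concerns case (M) and a fixed point $x\in(0,1)$.

### 4.1. *A One-Step Correction*

Split the sample into parts $S_1,S_2,S_3$ of size $n=\lfloor T/3\rfloor$. Compute $\hat\varphi$ on $S_1$ with the tuning (3.1). For a sequence $1\le\omega_T\le\log T$, set

$$\rho=J^{-s},\qquad N=\big\lceil\omega_TT^{1/(2s+2a)}\big\rceil,\qquad D=\lceil N\log T\rceil.$$

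Let $W_N$ be the span of $q^N$. Let $V_D$ be the space of splines of a fixed degree at least $s$, with $D$ equally spaced knots. For $w\in W_N$, define $\hat A^*w\in V_D$ by

$$\langle\hat A^*w,v\rangle=\frac1{2n\rho}\sum_{t\in S_2}w(Z_t)v(X_t)1\{|Y_t-\hat\varphi(X_t)|\le\rho\},\qquad v\in V_D.$$

Give $H^s$ the Hilbert norm $|v|_\rho:=(\|v\|_s^2+\|v\|^2/\rho^2)^{1/2}$, and let $|\cdot|_*$ be its dual norm. Write $\delta_x$ for evaluation at $x$, and $|w|_2$ for the Euclidean norm of the coefficients of $w$. We select an instrument by least squares:

$$\hat w:=\arg\min_{w\in W_N}\ |\delta_x-\hat A^*w|_*^2+N^{-2s}\|\hat A^*w\|^2+N^{-2s-2a}|w|_2^2.\tag{4.1}$$

The first term controls the bias and the last controls the variance. The middle term keeps $[\hat w]_N$ small, so that Proposition 1 controls the nonlinearity. The corrected estimator and its estimated variance are

$$\tilde\varphi(x):=\hat\varphi(x)-\frac1n\sum_{t\in S_3}\hat w(Z_t)\big(1\{Y_t\le\hat\varphi(X_t)\}-\tau\big),\qquad\hat\sigma_T^2:=\frac{\tau(1-\tau)}{n^2}\sum_{t\in S_3}\hat w(Z_t)^2.$$

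### 4.2. *Asymptotic Normality*

The bias of the linearized problem is $\mathcal B_T:=(\hat\varphi-\varphi_0)(x)-\langle\hat w,A(\hat\varphi-\varphi_0)\rangle$.

**PROPOSITION 4:** *Let Assumptions 1–4, A.1, and A.2 hold in case (M). Suppose that $s>5/4$ and*

$$s>\frac12+\kappa+\frac{s+a/m}{2(s+a)}.\tag{4.2}$$

*Then, with probability approaching one (w.p.a.1), $\hat\sigma_T\asymp\omega_T^{a+1/2}T^{-(2s-1)/(4s+4a)}$. Moreover, $\mathcal B_T/\hat\sigma_T=O_p(\omega_T^{-s-a})$ and*

$$\frac{\tilde\varphi(x)-\varphi_0(x)-\mathcal B_T}{\hat\sigma_T}=\frac1{n\hat\sigma_T}\sum_{t\in S_3}\hat w(Z_t)\big(\tau-1\{U_t\le\tau\}\big)+o_p(1)\xrightarrow{d}\mathcal N(0,1).$$

*If $\omega_T\to\infty$, however slowly, then $(\tilde\varphi(x)-\varphi_0(x))/\hat\sigma_T\xrightarrow{d}\mathcal N(0,1)$.*

The last term in (4.2) is at most $1/2$, and is smaller when $m>1$. In the gamma designs of Example 1, condition (4.2) therefore holds with $s=2$ for every $a\ge2$. No condition on eigenfunctions is used, and the standard error needs no estimate of the spectrum.

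REMARK 2: Proposition 4 concerns the corrected estimator, whose tuning uses $s$ and $a$. We do not derive a limit law for $\hat\varphi$ itself or for cases (S) and (G). We also do not claim that the last term in (4.2) is necessary.

## 5. SHARPNESS

**PROPOSITION 5:** *Fix the exponents in case (M), with $a>1$, or in case (S).*

(a) *If $s\le1/2+\kappa$, there is a model that satisfies Assumptions 1–3, with $\|K_uh\|\asymp\|K_\tau h\|$ at all ranks, in which (1.1) has solutions $\varphi_j\ne\varphi_0$ that are bounded in $H^s$ and converge uniformly to $\varphi_0$. If $s<1/2+\kappa$, they also converge in $H^s$.*

(b) *There is a family of models satisfying Assumptions 1–4 and A.1 with common constants over which no estimator improves on the $L^2$ rate $T^{-s/(2s+2a+1)}$ in case (M), or $(\log T)^{-s/\beta}$ in case (S). In case (M), the family also satisfies Assumption A.2, and no estimator of $\varphi_0(x)$ improves on the rate $T^{-(2s-1)/(4s+4a)}$.*

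Thus the threshold in Proposition 2 cannot be lowered in these cases. The rates in Proposition 3 are optimal there, and the confidence intervals from Proposition 4 have optimal length up to an arbitrarily slowly growing factor.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

### A.1. *Assumptions*

Let $\Pi_J$ be the orthogonal projection in $L^2(F_Z)$ on the span $W_J$ of $q^J$.

**ASSUMPTION A.1:** (i) *The density $f_{Y|X,Z}$ exists and is bounded.* (ii) *The eigenvalues of $E[q^J(Z)q^J(Z)']$ are bounded away from zero and infinity, $\Pi_Jw\to w$ for every $w$, and $\|(1-\Pi_J)K_\tau\|_{\mathrm{op}}\le CJ^{-a}$. In cases (S) and (G), the last bound is required for some $a>0$.*

**ASSUMPTION A.2:** (i) *$\|K_\tau^*w\|_a\le C\|w\|$ for all $w$.* (ii) *The density $f_X$ is bounded, and $\sup_z|q^J(z)|^2\le CJ$.*

Assumption A.2(i) is the upper link condition. In the gamma design of Example 1, trigonometric instruments satisfy Assumptions A.1(ii) and A.2.

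We use three standard properties of Sobolev spaces. First, $H^s$ is an algebra, and it contains $1/\dot g$. Second, its closed balls are compact in the uniform norm. Third, for $N\ge1$ and $a\ge s$,

$$\|v\|_\infty\le CN^{1/2}\big(\|v\|+N^{-s}\|v\|_s\big),\qquad\|v\|_s\le CN^s\big(\|v\|+N^{-a}\|v\|_a\big).\tag{A.1}$$

Since $A^*w=K_\tau^*w/\dot g$, applying (2.1) to $v\dot g$ gives a $w$ with

$$\|v-A^*w\|+\mu(N)\|w\|\le C_1N^{-s}\|v\|_s.\tag{A.2}$$

Under Assumption A.1, $\|A^*(1-\Pi_J)w\|\le CJ^{-a}\|w\|$. After enlarging $C_1$, we may therefore take $w\in W_J$ in (A.2) whenever $J^{-a}\le\mu(N)$.

### A.2. *Proof of Proposition 1*

We begin with two lemmas for the severely ill-posed cases.

**LEMMA A.1:** *Let $F$ be a Hilbert-space-valued function, holomorphic near the disc $|\zeta|\le R_0$, and let $L\ge3$. Suppose that $\|F(\zeta)\|\le\alpha e^{C_2L}$ on the disc and $\|F(t)\|\le\alpha e^{C_2L|t|/R_0}$ for real $|t|\le R_0$. Then $\|F(\zeta)\|\le\alpha e^{5C_2}$ for $|\zeta|\le R_0/(L\log L)$.*

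PROOF: Rescale so that $R_0=1$. For $\zeta=re^{i\vartheta}$ in the upper half disc, consider the harmonic function

$$H(\zeta)=\operatorname{Re}\zeta+2\operatorname{Im}\zeta-\tfrac2\pi\operatorname{Im}(\zeta\log\zeta)=r\Big[\big(1-\tfrac{2\vartheta}\pi\big)\cos\vartheta+\big(2+\tfrac2\pi\log\tfrac1r\big)\sin\vartheta\Big].$$

It equals $|\zeta|$ on the diameter. On the arc, it is at least $(1-\sin\vartheta)^2+2\sin\vartheta\ge1$. Since $\log\|F\|$ is subharmonic,

$$\log(\|F\|/\alpha)\le C_2LH\le C_2Lr\big(3+\log(1/r)\big).$$

This is at most $5C_2$ for $r\le1/(L\log L)$. The lower half disc is treated in the same way. *Q.E.D.*

**LEMMA A.2:** *In the design of case (G), the following hold.* (i) *For $\|w\|=1$, the map $y\mapsto K_{\Phi(y)}^*w$ extends to an entire function with norm at most $e^{C(1+|y|^2)}$, and its norm is log-convex on $\mathbb R$.* (ii) *Assumption 2 holds for small $t_0$, and (2.1) holds.* (iii) *The normalized Hermite polynomials in $Z$ satisfy Assumption A.1(ii).*

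PROOF: Write $X^*=r_0U^*+S$, with $(S,Z)$ independent of $U^*$. The correlation $\varrho$ of $S$ and $Z$ satisfies $0<|\varrho|<1$. Let $\gamma$ be the standard normal density, let $\gamma_S$ and $\gamma_{S,Z}$ be the densities of $S$ and $(S,Z)$, and put $\xi=\Phi^{-1}(x)$.

(i) The squared $L^2(dx\otimes F_Z)$ norm of $p(\cdot,\Phi(y)|\cdot)$ is

$$\iint\frac{|\gamma_{S,Z}(\xi-r_0y,z)|^2}{\gamma(\xi)\gamma(z)}\,d\xi\,dz.$$

The covariance matrix of $(S,Z)$ is positive definite with trace at most two, so its eigenvalues are below two. This Gaussian integral is therefore at most $e^{C(1+|y|^2)}$, also for complex $y$. The kernel is entire in $y$, which gives the first claim.

Let $W(\cdot)=E[w(Z)|S=\cdot\,]$. Then $K_{\Phi(y)}^*w(x)=(W\gamma_S)(\xi-r_0y)/\gamma(\xi)$, so

$$\|K_{\Phi(y)}^*w\|^2=\int\frac{W(\xi)^2\gamma_S(\xi)^2}{\gamma(\xi+r_0y)}\,d\xi.$$

This is an integral of log-convex functions of $y$, and hence is log-convex.

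(ii) Put $y_0=\Phi^{-1}(\tau)$. Log-convexity between $y_0$ and $y_0\pm1$ gives Assumption 2.

The isometry $v\mapsto V=(v\circ\Phi)\gamma^{1/2}$ onto $L^2(\mathbb R)$ sends $K_\tau^*w$ to $W(\cdot-r_0y_0)\Gamma$. Here $\Gamma=\gamma_S(\cdot-r_0y_0)\gamma^{-1/2}$ is a multiple of a Gaussian density. By the chain rule, $\|\xi^iV^{(j)}\|_{L^2(\mathbb R)}\le C\|v\|_s$ for $i+j\le s$. Indeed, every term containing a derivative of $v$ carries an extra factor $\gamma$, which absorbs polynomials, and the remaining term is controlled by $\|v\|_\infty$.

Expand $V$ in the Hermite functions of the form polynomial times $\Gamma$. The preceding bounds allow $s$ applications of the lowering operator of this system. Hence truncation at degree $d$ leaves an error of at most $C(1+d)^{-s/2}\|v\|_s$. The truncated expansion has norm at most $\|v\|$ and defines a polynomial $W$ of degree at most $d$.

For the orthonormal Hermite polynomials $h_j$, Mehler's formula gives

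$$\sum_j\vartheta^jh_j(\xi)^2=(1-\vartheta^2)^{-1/2}\exp\{\vartheta\xi^2/(1+\vartheta)\}.$$

For small $\vartheta>0$, this is integrable against any given Gaussian density. The Cauchy–Schwarz inequality then yields $E[W(S)^2]\le C^{d+1}\|v\|^2$.

Conditional expectation maps the $j$th Hermite polynomial of $Z$ to $\varrho^j$ times that of the standardized $S$. Thus $W=E[w(Z)|S=\cdot\,]$ for some $w$ with $\|w\|\le C^{d+1}\|v\|$. Taking $d=\lfloor cN^2\rfloor$ with $c$ small proves (2.1).

(iii) The density $f_{X|U}(\cdot|\tau)$ is bounded, so the same diagonalization gives $\|(1-\Pi_J)K_\tau\|_{\mathrm{op}}\le C|\varrho|^J$. *Q.E.D.*

We now prove the proposition. By homogeneity, let $\|w\|=1$. Put $F(x,t)=K_{\tau+t}^*w(x)$ and $\alpha_0=\|K_\tau^*w\|+\mu(N)$, so that $\alpha_0\asymp[w]_N$. Steps 1 and 2 construct a function $G\ge0$ with $\|G\|\le C\alpha_0$ such that, for almost all $(x,t)$ with $|t|\le b$,

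$$|F(x,t)-F(x,0)|\le C|t|\big(G(x)/b+\varepsilon(b)\big).\tag{A.3}$$

*Step 1—Interpolation across ranks in case (M).* If $m=1$, then (A.3) holds with $G=0$. Otherwise, let $t_i=ib/m_0$ for $i=0,\dots,m_0$, and let $\ell_i$ be the Lagrange polynomials for these nodes. For $i\ge1$ and $|t|\le b$, we have $|\ell_i(t)|\le C|t|/b$.

Let $P(x,\cdot)$ be the Taylor polynomial of degree $m_0$ of $F(x,\cdot)$ at zero. Then $|F-P|(x,t)\le C|t|^m$, uniformly in $x$. Interpolation reproduces $P$, so

$$F(x,t)-F(x,0)=\sum_{i\ge1}\ell_i(t)\big[F(x,t_i)-F(x,0)\big]+(F-P)(x,t)-\sum_{i\ge1}\ell_i(t)(F-P)(x,t_i).$$

The last two terms are bounded by $C|t|b^{m-1}$. This gives (A.3) with $G=\sum_{i\ge0}|F(\cdot,t_i)|$. Since $\alpha_0\ge N^{-a}$ and $|t_i|\le1/\log N$, Assumption 2 gives

$$\|F(\cdot,t_i)\|\le C\alpha_0^{1-C_0|t_i|}\le Ce^{aC_0}\alpha_0.$$

*Step 2—Cases (S) and (G).* Let $L=N^\beta$, so that $\alpha_0\ge e^{-L}$. In case (S), $\|F(\cdot,\zeta)\|\le C\le C\alpha_0e^L$ for $|\zeta|\le t_0$. For real $t$, Assumption 2 gives $\|F(\cdot,t)\|\le C\alpha_0e^{C_0L|t|}$. By Lemma A.1, $\|F(\cdot,\zeta)\|\le C\alpha_0$ on a disc of radius $r_N\asymp N^{-\kappa}/\log N$.

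The Taylor coefficients $F_j$ therefore satisfy $\|F_j\|\le C\alpha_0r_N^{-j}$. Set $G=\sum_{j\ge1}2^{1-j}r_N^j|F_j|$. Then $\|G\|\le C\alpha_0$, and $|F(x,t)-F(x,0)|\le|t|G(x)/r_N$ almost everywhere on $|t|\le r_N/2$. Since $b_N=o(r_N)$, this proves (A.3).

In case (G), use the coordinate $\zeta=\Phi^{-1}(\tau+t)-y_0$ and the radius $R_0=N=\sqrt L$. By Lemma A.2(i), $\|F\|\le e^{CL}\le\alpha_0e^{C_2L}$ on that disc. Log-convexity gives $\|F\|\le\alpha_0e^{C_2L|\zeta|/R_0}$ for real $\zeta$. Lemma A.1 now yields $r_N\asymp1/(N\log N)$. We conclude as before, because $|\zeta|\le C|t|$.

*Step 3—Return to the outcome scale.* Let $\mathcal F_w(x,y)=E[w(Z)f_{X,Y|Z}(x,\varphi_0(x)+y|Z)]$. For $|y|\le cb$, there is a $t$ with $|t|\le C|y|\le b$ and $g(x,\tau+t)=\varphi_0(x)+y$. Then $\mathcal F_w(x,y)=F(x,t)/\partial_ug(x,\tau+t)$.

Add $|F(\cdot,0)|$ to $G$, and use Assumption 1 and (A.3). For general $w$, we obtain almost everywhere

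$$|\mathcal F_w(x,y)-A^*w(x)|\le C|y|\big(G(x)/b+\varepsilon(b)\|w\|\big),\qquad\|G\|\le C[w]_N.\tag{A.4}$$

Finally,

$$\langle w,R(h)\rangle=\int\!\!\int_0^{h(x)}\big[\mathcal F_w(x,y)-A^*w(x)\big]\,dy\,dx.$$

Inequality (2.2) follows from $\int Gh^2\le\|G\|\|h\|\|h\|_\infty$ and $\|w\|\le[w]_N/\mu(N)$. *Q.E.D.*

### A.3. *Proofs of Proposition 2 and Corollary 1*

*Step 1—Proposition 2.* Let $h=\varphi-\varphi_0\ne0$, and define $N$ by $\|h\|=4C_1MN^{-s}$. If $r$ is small, then $N$ is large. By (A.1), $\|h\|_\infty\le CN^{1/2-s}$.

Apply (A.2) to $v=h$. The resulting $w$ satisfies $\|h-A^*w\|+\mu(N)\|w\|\le\|h\|/4$. Hence $[w]_N\le5\|h\|/4$ and $\langle w,Ah\rangle\ge3\|h\|^2/4$.

Take $b=N^{-\kappa}$ in case (M), and $b=b_N$ otherwise. In case (M), the identity $m\kappa=a-1/2$ gives $b^{m-1}N^{a-s}=N^{1/2+\kappa-s}$. In every case, the factor in parentheses in (2.2) is thus $O(N^{1/2+\kappa-s}\log^2N)$, which tends to zero. For small $r$, Proposition 1 applies and gives $|\langle w,R(h)\rangle|\le\|h\|^2/2$.

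It follows that $\langle w,\mathcal A(\varphi)-\tau\rangle\ge\|h\|^2/4$. Since $\|w\|\le\|h\|/(4\mu(N))$,

$$\|\mathcal A(\varphi)-\tau\|\ge\mu(N)\|h\|.\tag{A.5}$$

Substituting $N\asymp\|h\|^{-1/s}$ proves the proposition.

Under Assumption A.1, if $J^{-a}\le\mu(N)$, we can take $w\in W_J$. In that case, (A.5) also holds for $\|\Pi_J(\mathcal A(\varphi)-\tau)\|$.

*Step 2—Corollary 1.* In case (M), the proof of Proposition 1 uses only the nodes $\tau+t_i$ and the ranks between $\varphi_0$ and $\varphi$. The nodes may be placed on either side of $\tau$. Hence, for functions between $g(\cdot,0)$ and $g(\cdot,1)$, Proposition 2 holds with one radius $r$ for all $\tau$.

Each $\tilde g(\cdot,\tau)$ is such a function and solves (1.1). The continuous map $\tau\mapsto\|\tilde g(\cdot,\tau)-g(\cdot,\tau)\|$ therefore takes no value in $(0,r]$. It vanishes at zero, so it vanishes everywhere. *Q.E.D.*

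### A.4. *Proof of Proposition 3*

*Step 1—Tightness.* We argue as in Section A.3 of GS. Since $E|\hat m(\varphi_0)|^2\le CJ/T$, we have $L_T(\hat\varphi)\le L_T(\varphi_0)+\lambda_T=O_p(\lambda_T)$. Thus $\|\hat\varphi\|_s=O_p(1)$ and $|\hat m(\hat\varphi)|^2=O_p(\lambda_T)$. It suffices to work on the event that $\hat\varphi$ lies in $B_M=\{\varphi:\|\varphi-\varphi_0\|_s\le M\}$, for fixed $M$.

*Step 2—Uniform deviation.* The $\epsilon$-entropy of $B_M$ in the uniform norm is $O(\epsilon^{-1/s})$ (Birman and Solomjak (1967)). Let $q_j$ be a component of $q^J$. By Assumption A.1(i), an $\epsilon$-net of $B_M$ gives brackets of $L^2$ size $C\sqrt\epsilon\,\|q_j\|$ for the functions $q_j(Z)(1\{Y\le\varphi(X)\}-\tau)$. Their bracketing entropy at relative size $\delta$ is thus $O(\delta^{-2/s})$. Its square root is integrable because $s>1$.

The $L^2$ norm of the supremum of an empirical process is bounded by a constant times the bracketing integral times the $L^2$ norm of the envelope (van der Vaart and Wellner (1996, Theorems 2.14.2 and 2.14.5)). Summing over $j$ gives $E\sup_{B_M}|\hat m-E\hat m|^2\le CJ/T$. By the eigenvalue condition,

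$$\|\Pi_J(\mathcal A(\hat\varphi)-\tau)\|=O_p(\sqrt{\lambda_T}).$$

*Step 3—Consistency and rate.* The set $\Theta\cap B_M$ is compact in the uniform norm, and $\mathcal A$ is continuous on it. Hence $\Pi_J$ converges to the identity uniformly on the image of this set under $\mathcal A-\tau$. Assumption 4 then gives $\|\hat\varphi-\varphi_0\|=o_p(1)$.

Define $N$ from $h=\hat\varphi-\varphi_0$ as in Section A.3. By the projected form of (A.5), w.p.a.1 either $\mu(N)<J^{-a}$ or $\mu(N)N^{-s}\le C\|\Pi_J(\mathcal A(\hat\varphi)-\tau)\|$. In case (M), this gives $N^{-s}=O_p(J^{-s}+\lambda_T^{s/(2s+2a)})$. In the other cases, it gives $N^\beta\ge c\log T$ w.p.a.1. *Q.E.D.*

### A.5. *Proof of Proposition 4*

Let $h=\hat\varphi-\varphi_0$. By Proposition 3 and (A.1), $|h|_\rho=O_p(1)$ and $\|h\|_\infty=O_p(\rho J^{1/2})$. Put

$$b=(J^{1/2}N^{-a})^{1/m},\qquad\eta_1=\frac{\rho J^{1/2}}b=b^{m-1}N^a\rho,\qquad\eta_2=N^a\Big(\frac{D\log T}{T\rho}\Big)^{1/2}.$$

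Note that $N\asymp\omega_TJ^{1+1/(2s+2a)}$. Up to logarithmic factors, $\eta_1\rho N^s$ is $J$ raised to the power

$$\tfrac12+\kappa-s+\frac{s+a/m}{2(s+a)},$$

which is negative by (4.2). Likewise, $(\eta_2\rho N^s)^2$ is $J$ raised to the power $1+1/(2s+2a)-s$. This is negative because $a\ge s>5/4$. Therefore

$$(\eta_1+\eta_2)\rho=o(N^{-s}).\tag{A.6}$$

Since $\rho N^s\ge1$ eventually, $\eta_1+\eta_2\to0$. Also $b\le b_N$ eventually, and $\|h\|_\infty+\rho\le cb$ w.p.a.1.

*Step 1—The estimated operator.* We show that, uniformly over $w\in W_N$,

$$\|\hat A^*w-A^*w\|\le o_p(1)[w]_N,\qquad|\hat A^*w-A^*w|_*\le o_p(N^{-s})[w]_N.\tag{A.7}$$

Let $P_D$ be the orthogonal projection on $V_D$. Given $S_1$, the mean of $\hat A^*w$ is $P_D\bar A^*w$, where

$$\bar A^*w(x')=\frac1{2\rho}\int_{h(x')-\rho}^{h(x')+\rho}\mathcal F_w(x',y)\,dy.$$

By (A.4), $\|\bar A^*w-A^*w\|\le O_p(\eta_1)[w]_N$.

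For the sampling error, we use the matrix Bernstein inequality (Tropp (2012, Theorem 1.6)). For independent centered $d_1\times d_2$ matrices $M_t$ with norms at most $B$, it states that

$$P\Big[\big\|\textstyle\sum_tM_t\big\|\ge y\Big]\le(d_1+d_2)\exp\Big\{-\dfrac{y^2}{2V+2By/3}\Big\},$$

where $V$ is the larger of $\|\sum EM_tM_t'\|$ and $\|\sum EM_t'M_t\|$.

Represent $\hat A^*$ using $q^N$ and an orthonormal basis of $V_D$. The squares of the elements of that basis sum to at most $CD$. Assumptions A.1 and A.2(ii) then give $B,V\le CD/(T\rho)$. Since $D\log T/(T\rho)\to0$, we obtain $\|\hat A^*w-P_D\bar A^*w\|\le O_p(\eta_2)[w]_N$.

For $\Lambda\in L^2$, we have $|\Lambda|_*\le\rho\|\Lambda\|$. By (A.6), these first two errors satisfy both bounds in (A.7).

It remains to bound the truncation error. Spline approximation, (A.1), and Assumption A.2(i) give

$$\|(1-P_D)A^*w\|\le CD^{-s}\|K_\tau^*w\|_s\le C(N/D)^s[w]_N.$$

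Moreover, $|\Lambda|_*\le CD^{-s}\|\Lambda\|$ when $\Lambda$ is orthogonal to $V_D$. This proves (A.7).

*Step 2—Existence of a good instrument.* For $v\in H^s$ and $e\in L^2$, we claim that

$$\|v\|\le C_1N^{-s}\|v\|_s+N^a\|\Pi_NA(v+e)\|+2\|e\|.\tag{A.8}$$

We may assume that $\|v\|>C_1N^{-s}\|v\|_s$. Take $w\in W_N$ from (A.2). Then $\|w\|\le N^a\|v\|$ and $\|A^*w\|\le2\|v\|$. The claim follows from the identity

$$\|v\|^2=\langle v-A^*w,v\rangle+\langle w,\Pi_NA(v+e)\rangle-\langle A^*w,e\rangle.$$

By (A.1), $|v(x)|$ is at most $CN^{1/2}$ times the right side of (A.8). Apply the Hahn–Banach theorem on $H^s\times W_N\times L^2$. It gives a functional $\Lambda$ on $H^s$ and elements $w_0\in W_N$, $e_0\in L^2$ such that

$$v(x)=\Lambda(v)+\langle w_0,A(v+e)\rangle+\langle e_0,e\rangle\quad\text{for all }v,e.$$

Their norms are at most $CN^{1/2-s}$, $CN^{1/2+a}$, and $CN^{1/2}$, respectively. Setting $v=0$ shows that $A^*w_0=-e_0$. Setting $e=0$ shows that $\delta_x-A^*w_0=\Lambda$. Thus $[w_0]_N\le CN^{1/2}$ and $|\delta_x-A^*w_0|_*\le CN^{1/2-s}$.

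By (A.7), the criterion (4.1) is at most $CN^{1-2s}$ at $w_0$ w.p.a.1, and hence also at $\hat w$. A second use of (A.7) gives, w.p.a.1,

$$[\hat w]_N\le CN^{1/2},\qquad|\delta_x-A^*\hat w|_*\le CN^{1/2-s}.\tag{A.9}$$

*Step 3—Order of the variance.* By (A.9), $\|\hat w\|\le CN^{a+1/2}$. For the reverse bound, let $\psi\in C_c^\infty(-1,1)$ satisfy $\psi(0)=1$ and be orthogonal to polynomials of degree at most $a$. For large $\nu$, put $\psi_\nu=\psi(\nu(\cdot-x))$. Scaling, the vanishing moments, and Assumption A.2(i) give

$$\|\psi_\nu\|\le C\nu^{-1/2},\qquad\|\psi_\nu\|_s\le C\nu^{s-1/2},\qquad\|K_\tau\psi_\nu\|\le C\nu^{-a-1/2}.\tag{A.10}$$

Take $\nu=c_1N$ and $v=\dot g\psi_\nu$. Eventually $\nu\ge J$, so $|v|_\rho\le C\nu^{s-1/2}$. By (A.9), $|\dot g(x)-\langle\hat w,K_\tau\psi_\nu\rangle|\le Cc_1^{s-1/2}$. For small $c_1$, this forces $\|\hat w\|\ge cN^{a+1/2}$.

Hence $\sigma_T^2:=\tau(1-\tau)\|\hat w\|^2/n$ satisfies, w.p.a.1,

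$$\sigma_T\asymp N^{a+1/2}T^{-1/2}\asymp\omega_T^{s+a}N^{1/2-s}.$$

*Step 4—Expansion.* Let $\Delta_t=1\{Y_t\le\hat\varphi(X_t)\}-1\{U_t\le\tau\}$. Then

$$\begin{aligned}\tilde\varphi(x)-\varphi_0(x)-\mathcal B_T={}&\frac1n\sum_{S_3}\hat w(Z_t)\big(\tau-1\{U_t\le\tau\}\big)-\langle\hat w,R(h)\rangle\\&-\frac1n\sum_{S_3}\Big(\hat w(Z_t)\Delta_t-E[\hat w(Z_t)\Delta_t\mid S_1,S_2]\Big).\end{aligned}$$

By (A.9), $|\mathcal B_T|\le|\delta_x-A^*\hat w|_*|h|_\rho=O_p(N^{1/2-s})$. By Proposition 1, (A.6), and (A.9),

$$\langle\hat w,R(h)\rangle=O_p(\eta_1\rho N^{1/2})=o_p(N^{1/2-s})=o_p(\sigma_T).$$

The last sum in the expansion has conditional variance at most $C\|h\|_\infty\sigma_T^2$, so it is also $o_p(\sigma_T)$.

Given $S_1$ and $S_2$, the first sum has independent centered terms and variance $\sigma_T^2$. Since $\|\hat w\|_\infty^2/\|\hat w\|^2\le CN=o(n)$, Lindeberg's condition holds. The same bound and Chebyshev's inequality give $\hat\sigma_T/\sigma_T\xrightarrow{p}1$. *Q.E.D.*

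### A.6. *Proof of Proposition 5*

Take a compactly supported orthonormal wavelet basis of $L^2(\mathcal X)$, periodized or boundary corrected (Cohen, Daubechies, and Vial (1993)). Choose it regular enough to characterize the Sobolev spaces in use. After a rotation of the coarsest level, it consists of the constant $1$ and functions $\psi_{j,i}$ with $\sum_i|\psi_{j,i}|\le C2^{j/2}$.

Let $Z$ be uniform on $\mathcal X$. For a small $\epsilon>0$, define $K1=1$ and $K\psi_{j,i}=\epsilon\mu(2^j)\psi_{j,i}$. Since $N^s\mu(N)\le C2^{js}\mu(2^j)$ for $2^j\le N$, truncation at that level shows that $K$ satisfies (2.1). Also $\sum_j2^j\mu(2^j)<\infty$, so the kernel $k_0(x,z)$ of $K$ lies in $[1/2,3/2]$.

*Step 1—The design for part (a).* At each large level $j$, choose three interior wavelets with disjoint supports inside $[d2^{-j},2d2^{-j}]$, where $d$ is a large constant. Use the same translation indices at every level. Let $e_j$ be the normalized difference of the first two, and let $e_j'$ be the third. All these functions have essentially disjoint supports. Moreover, $e_j=2^{j/2}\psi(2^j\cdot)$ for a fixed $\psi$, and $\int\Xi(\psi)=0$ for every continuous odd function $\Xi$.

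Let $f_1(y)=1-c_2\sin^2y$ and $f_2(y)=\sin y$, and put $\Xi_i(y)=y\int_0^yf_i$. Since $\Xi_2$ is odd, $\int\Xi_2(\psi)=0$. Since $y\int_0^y\sin^2>0$ for $y\ne0$, we can choose $c_2$ so that $\int\Xi_1(\psi)=0$. The periodic function $f_1^2+f_2^2$ is bounded above and away from zero.

Set $\nu_j=2^{j\kappa}$. Let $O_t$ be the identity on the orthogonal complement of all the $e_j,e_j'$, and let

$$O_te_j=f_1(\nu_jt)e_j+f_2(\nu_jt)e_j',\qquad O_te_j'=-f_2(\nu_jt)e_j+f_1(\nu_jt)e_j'.$$

Define $g(x,u)=u$ and

$$p(x,\tau+t|z)=1+\epsilon\sum_{j,i}\mu(2^j)\psi_{j,i}(x)(O_t\psi_{j,i})(z).$$

For small $\epsilon$, this function is positive, and it integrates to one in $x$. Thus $U$ is uniform and independent of $Z$.

We have $K_{\tau+t}=O_tK=KO_t$. Hence $\|K_uh\|\asymp\|K_u^*h\|\asymp\|Kh\|$, and Assumption 2 holds with $C_0=0$. In case (M), at most one of the $e_j,e_j'$ is nonzero at each $x$. It contributes at most $C2^{-ja+j/2}\nu_j^m=C$ to the Hölder norm. In case (S), holomorphy follows from $\sum_j\mu(2^j)e^{2\nu_j|t|}<\infty$ for $|t|<1/2$. So Assumptions 1–3 hold.

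*Step 2—Exact solutions.* Let $\varphi_j=\tau+\psi(2^j\cdot)/\nu_j$. The perturbation is a multiple of $e_j$, and every other rotated function vanishes where it is nonzero. Integrating $p$ between $\tau$ and $\varphi_j$ gives

$$\mathcal A(\varphi_j)-\tau=\epsilon\mu(2^j)2^{-j/2}\nu_j^{-1}\Big[e_j\int\Xi_1(\psi)+e_j'\int\Xi_2(\psi)\Big]=0.$$

Finally, $\|\varphi_j-\varphi_0\|_\infty\asymp2^{-j\kappa}$ and $\|\varphi_j-\varphi_0\|_s\asymp2^{j(s-1/2-\kappa)}$. This proves part (a).

*Step 3—Part (b).* Let $\chi$ be smooth, equal to one on $I$, and zero at $0$ and $1$. For $v$ with $\|v\|_s\le1$ and small uniform norm, set

$$g(x,u)=u+v(x)\chi(u),\qquad p(x,u|z)=k_0(x,z)\big(1+v(x)\chi'(u)\big)-Kv(z)\chi'(u).$$

Again $p$ is positive and integrates to one in $x$. For $u\in I$, we have $K_u=K$. Also $\varphi_0=\tau+v$ and $\dot g=1$.

On $\Theta=\{\|\varphi-\tau\|_\infty\le t_0/2\}$, equation (1.1) reads $K(\varphi-\varphi_0)=0$. With wavelet instruments, all the stated assumptions therefore hold with common constants.

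The density of $(X,Y)$ given $Z$, evaluated at $y=g(x,u)$, is $k_0-Kv\cdot\chi'/(1+v\chi')$. The Kullback–Leibler divergence of the sample from the model with $v=0$ is thus at most $CT\|Kv\|^2$.

We use two standard testing bounds (Tsybakov (2009, Theorems 2.2 and 2.5)). The separation of two hypotheses with bounded divergence is a lower bound on the rate. So is the pairwise separation of a finite family whose divergences from one member are at most a small multiple of the logarithm of its size.

For the $L^2$ rate in case (M), take $v=c2^{-j(s+1/2)}\sum_i\theta_i\psi_{j,i}$ with $2^j\asymp T^{1/(2s+2a+1)}$. Let $\theta$ range over a Varshamov–Gilbert set of binary vectors that contains zero. The separation and the logarithm of the size are of orders $2^{-js}$ and $2^j$, and the divergences are at most $Cc^22^j$.

For the pointwise rate, compare $0$ with $c\nu^{1/2-s}\psi_\nu$ from (A.10), where $\nu=T^{1/(2s+2a)}$. In case (S), compare $0$ with $c2^{-js}\psi_{j,i}$, where $j$ is the first level with $2^{j\beta}\ge\log T$. In both comparisons the divergence is bounded and the separation is the stated rate. *Q.E.D.*
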